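# Implicit Bias in Deep Linear Classification: The Kernel-to-Rich Transition without Stable Support Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient flow on depth-$D$ diagonal linear networks with the exponential loss, when the initialization scale $\alpha$ grows and the final loss $\epsilon$ vanishes together. Beyond the kernel regime, this limit was known only under a stability assumption on the support vectors. We determine the transition for every separable dataset, with a sharp error rate. The limit is a sweeping process that remembers former support vectors, and it differs from the $Q^D_\mu$ max-margin path on an open set of datasets. We also decide whether $\log(1/\epsilon)\gg\alpha^D$ forces the rich regime. At depth two it always does. At greater depth it does outside a bounded number of windows of accuracy, and such a window can occur as late as $\log(1/\epsilon)\ge\exp(c\alpha^D)$.

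## 1 Introduction

An overparametrized classifier can separate its training set in many ways, and the training dynamics chooses among them. Two descriptions of this choice are well established. From a large initialization, a homogeneous model trains like its linearization and inherits a kernel bias (Chizat et al., 2019). From a fixed initialization, unlimited training leads to a stationary point of a margin problem in parameter space, which often favors sparse predictors (Gunasekar et al., 2018; Lyu and Li, 2020; Ji and Telgarsky, 2020).

Moroshko et al. (2020) connected the two descriptions for diagonal linear networks. They placed the boundary of the kernel regime at $\log(1/\epsilon)\asymp\alpha^D$. Their main theorem says that if $\alpha^D/\log(1/\epsilon)\to\mu>0$ and the support vectors are stable, then the limit maximizes the margin for the penalty $Q^D_\mu$ of Woodworth et al. (2020). Stability fails already in their own three-point examples, and they left two questions open. Without stability, is the $Q^D_\mu$ path still followed, and if not, what replaces it? And is $\log(1/\epsilon)\gg\alpha^D$ enough to reach the rich limit?

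We answer both, assuming only that the data are separable.

- For every $D\ge2$, the normalized trajectory converges to a unique *swept path*. In the kernel and transition regimes the error is $O(\log\log(1/\epsilon)/\log(1/\epsilon))$, and this rate is sharp (Theorem 1).
- The swept path equals the $Q^D_\mu$ path exactly when the latter has monotone Lagrange multipliers. The two differ on the dataset that prompted the first question, and on all nearby datasets (Theorem 2).
- For $D=2$, every stopping rule with $\log(1/\epsilon)\gg\alpha^D$ gives the same $\ell_1$ max-margin predictor, at a polynomial rate, even if the $\ell_1$ problem has many solutions (Theorem 3).
- For $D>2$, the predictor is nearly stationary for the $\ell_{2/D}$ problem outside a number of accuracy windows that is bounded independently of $\alpha$ (Theorem 4). Late windows do occur, so the second question has a negative answer at every such depth (Theorem 5).

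**Notation.** Scalar functions, the product $\circ$ and inequalities act on vectors coordinatewise, and $\|\cdot\|$ is the Euclidean norm. Positive constants $c,C$ depend only on the dataset and on $D$, and may change between occurrences.

## 2 Joint limits in classification

We absorb the labels into the examples and write $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$. Separability means that
$$P=\{w:\ x_n^\top w\ge1\text{ for all }n\}$$
is nonempty. Let $w_{\ell_2}$ be the minimizer of $\|w\|$ on $P$, and let $W_1$ be the set of minimizers of $\|w\|_1$ on $P$.

The loss is $\mathcal L=\frac1N\sum_n e^{-x_n^\top w}$. When $\mathcal L=\epsilon$, the training accuracy is $\tilde\gamma=\log(1/\epsilon)$. The margin $\gamma=\min_nx_n^\top w$ satisfies $\gamma\le\tilde\gamma\le\gamma+\log N$, so $w/\gamma$ and $w/\tilde\gamma$ have the same limits as $\epsilon\to0$.

**Results under stability.** Let $\alpha\to\infty$ and $\epsilon\to0$, and suppose that $w/\gamma$ has a limit $\hat w$. Theorems 4, 6 and 7 of Moroshko et al. (2020) give, respectively:

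- $\hat w=w_{\ell_2}$ if $\tilde\gamma=o(\alpha^D)$;
- $\hat w=\arg\min_PQ^D_\mu$ if $\alpha^D/\tilde\gamma\to\mu\in(0,\infty)$;
- $\hat w\in W_1$ if $\tilde\gamma/\alpha^D\to\infty$.

The last two require their Condition 5. It asks that each example with $x_n^\top\hat w>1$ keep $x_n^\top w/\gamma\ge\rho_0>1$ from some accuracy $o(\alpha^D)$ until training stops. (A weaker variant suffices for the third statement when $D=2$.) This is an assumption on the unknown trajectory. It excludes examples that serve as support vectors for a while and are then released.

**Other related work.** The asymptotic direction of mirror flow for a fixed potential is characterized by Pesme et al. (2024) and Jacobs and Montúfar (2026). Here the potential changes with $\alpha$, and the difficulty is uniformity in $\alpha$. Lyu et al. (2024) prove a kernel-to-rich transition at large initialization when it is driven by weight decay.

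The closest trajectory result is due to Xiao and Jia (2026). For a single-layer linear classifier initialized at scale $R$, they obtain a polygonal limit path, with error $O(\log R/R)$ on bounded windows. The geometry of that model is fixed and Euclidean, so it has no rich regime.

In regression with vanishing initialization, limit paths were found by Pesme and Flammarion (2023) and Berthier and Pillaud-Vivien (2026). Berthier (2025) links the trajectory to the lasso path under a monotonicity assumption, and Theorem 2(a) is a counterpart of that link for classification.

## 3 Diagonal linear networks and the swept path

For an integer $D\ge2$, the network computes $w=u_+^D-u_-^D$ from $u=(u_+,u_-)\in\mathbb R^{2d}$. It is trained by $\dot u=-\nabla_u\mathcal L$ from $u(0)=\alpha\mathbf 1$. The loss decreases strictly from $1$ to $0$ (Appendix B), so we can index the trajectory by
$$s=\frac{\tilde\gamma}{\alpha^D},\qquad v_\alpha(s)=\frac{w}{\alpha^D},\qquad \bar w_\alpha(s)=\frac{v_\alpha(s)}s=\frac w{\tilde\gamma}.$$

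For $D=2$, put $\kappa=1$ and $\phi(\theta)=e^\theta$ on $J=\mathbb R$. For $D>2$, put $\kappa=D/(D-2)$ and $\phi(\theta)=(1-\theta)^{-\kappa}$ on $J=(-1,1)$. Define
$$h(\theta)=\phi(\theta)-\phi(-\theta),\qquad Q(v)=\sum_i\int_0^{v_i}h^{-1}(t)\,dt .$$
The penalty of Woodworth et al. is $Q^D_\mu(w)=Q(w/\mu)$. With $s=1/\mu$, its max-margin predictor is $v^Q(s)/s$, where
$$v^Q(s)=\arg\min\{Q(v):X^\top v\ge s\mathbf 1\}.$$
A *multiplier at $s$* is a vector $\nu\ge0$ with $v^Q(s)=h(X\nu)$ and $\nu_n(x_n^\top v^Q(s)-s)=0$ for all $n$. These are the KKT conditions. The limit of gradient flow instead imposes complementary slackness on the *increments* of the dual variable.

**Definition.** A *swept path* is a curve $v^\star=h(X\lambda^\star)$, where $\lambda^\star:[0,\infty)\to\mathbb R^N$ is locally Lipschitz and nondecreasing, $\lambda^\star(0)=0$, $X\lambda^\star(s)\in J^d$, and for every $n$,
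$$x_n^\top v^\star(s)\ge s\ \text{ for all }s,\qquad (\lambda_n^\star)'(s)\,\big(x_n^\top v^\star(s)-s\big)=0\ \text{ for a.e. }s. \tag{1}$$
We write $\bar w^\star(s)=v^\star(s)/s$.

This is the sweeping process of Moreau (1977) for the moving polyhedron $\{X^\top v\ge s\mathbf 1\}$, in the metric $\nabla^2Q$. It has a kernel interpretation. At almost every $s$, each current support vector satisfies $x_n^\top(v^\star)'=1$, and $\nabla^2Q(v^\star)(v^\star)'=X(\lambda^\star)'$. Hence the *velocity* is the max-margin predictor of the current support vectors for the current tangent kernel.

## 4 Theoretical Analysis: From the Kernel to the Rich Regime

All statements concern an arbitrary separable dataset unless one is specified.

**The transition.** Our main result is a bound that holds at every accuracy.

**Theorem 1.** *For $D\ge2$, a swept path exists and $v^\star$ is unique. For all $\alpha\ge1$ and $s>0$, with $\tilde\gamma=\alpha^Ds$,*
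$$\|\bar w_\alpha(s)-\bar w^\star(s)\|\le C(1+s)^C\,\frac{\log(2+\tilde\gamma)}{\tilde\gamma}. \tag{2}$$
*Moreover, $\bar w^\star(s)\to w_{\ell_2}$ as $s\to0$. For the data $(1,0),(1,1)$ and $s=1$, the left side of (2) is at least $c\log\tilde\gamma/\tilde\gamma$ for large $\alpha$.*

In particular, if $\alpha^D/\tilde\gamma\to\mu\in(0,\infty)$, the limit $\hat w$ always exists and equals $\bar w^\star(1/\mu)$. Since the factor in (2) is polynomial in $s$, there is also a constant $\zeta>0$ with
$$\|\bar w_\alpha(s)-\bar w^\star(s)\|\le C/\alpha\qquad\text{for }1\le s\le\alpha^\zeta. \tag{3}$$

Appendix D contains the proof. Exponential penalties have been used before to approximate sweeping processes (de Pinho et al., 2019). Our Lyapunov function, a maximum over subspaces spanned by the data, is adapted from the theory of polyhedral play operators and Skorokhod maps (Krejčí, 1999; see also Dupuis and Ishii, 1991; Krejčí and Vladimirov, 2001). Here it has to accommodate soft constraints and a metric that depends on both trajectories.

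**Leaving the $Q^D_\mu$ path.** Theorem 1 contains the earlier transition theorem. Suppose that stability holds with $S=1/\mu$, and that $x_n^\top v^\star(S)>S$. In the limit, $x_n^\top v^\star(s)\ge\rho_0s$ on $(0,S)$, so $\lambda_n^\star(S)=0$. Thus $\lambda^\star(S)$ satisfies the KKT conditions, and $v^\star(S)=v^Q(S)$. The next result gives the exact condition for the two paths to agree.

**Theorem 2.** *Let $D\ge2$.*

*(a) We have $v^\star=v^Q$ on $[0,S]$ if and only if multipliers $\nu(s)$, $0\le s\le S$, can be chosen nondecreasing in $s$.*

*(b) Let the examples be linearly independent, and write $w_{\ell_2}=\sum_na_nx_n$. If some $n$ has $a_n>0$ and $x_n^\top w>1$ for all $w\in W_1$, then $v^\star(s)\ne v^Q(s)$ for every sufficiently large $s$.*

Both vectors have margin exactly $s$, so in (b) they define different classifiers. The proof is in Appendix E.

**The rich limit at depth two.**

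**Theorem 3.** *For $D=2$, the limit $w_\infty=\lim_{s\to\infty}\bar w^\star(s)$ exists and belongs to $W_1$. For all $\alpha\ge1$ and $s\ge1$,*
$$\operatorname{dist}(\bar w_\alpha(s),W_1)\le Cs^{-c},\qquad \|\bar w_\alpha(s)-w_\infty\|\le C(s^{-c}+\alpha^{-c}).$$

So as $\alpha\to\infty$, all stopping rules with $\tilde\gamma/\alpha^2\to\infty$ select the same point of $W_1$. The proof is in Appendix F.

**The rich limit at greater depth.** For $D>2$, let $\Phi(w)=\sum_i|w_i|^{2/D}$, and let $\mathcal K$ be the set of first-order stationary points of $\Phi$ on $P$. That is, $w\in P$ lies in $\mathcal K$ if some $\nu\ge0$, supported on $\{n:x_n^\top w=1\}$, satisfies
$$(X\nu)_i=\operatorname{sign}(w_i)\,|w_i|^{2/D-1}\qquad\text{whenever }w_i\neq0. \tag{4}$$

**Theorem 4.** *For $D>2$, the set $\mathcal K$ is finite and the following hold.*

*(a) For every $\eta>0$ there is $C_\eta$ such that, for every $\alpha\ge1$, we have $\operatorname{dist}(\bar w_\alpha(s),\mathcal K)<\eta$ throughout all but at most $C_\eta$ of the intervals $[2^j,2^{j+1}]$, $j\ge0$.*

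*(b) The limit $w_\infty=\lim_{s\to\infty}\bar w^\star(s)$ exists and lies in $\mathcal K$. If $\alpha,s\to\infty$ with $s\le\alpha^\zeta$, then $\bar w_\alpha(s)\to w_\infty$.*

*(c) The following are equivalent, and they hold if $w_\infty$ is a local minimizer of $\Phi$ on $P$:*

- *(i) $\operatorname{dist}(\bar w_\alpha(s),\mathcal K)\to0$ whenever $\alpha,s\to\infty$;*
- *(ii) $\bar w_\alpha(s)\to w_\infty$ whenever $\alpha,s\to\infty$;*
- *(iii) $\lim_{s\to\infty}\bar w_\alpha(s)=w_\infty$ for every sufficiently large $\alpha$.*

Thus superlinear accuracy suffices precisely when the limits $\alpha\to\infty$ and $s\to\infty$ commute. They need not commute.

**Theorem 5.** *Let $D>2$.*

*(a) For the data $(1,1),(3,2)$ and the stopping rule $\tilde\gamma=\alpha^{2D(D-1)/(D-2)}$, the predictor $w/\tilde\gamma$ converges as $\alpha\to\infty$ to a point outside $\mathcal K$.*

*(b) For the data $(3,3,2),(5,3,-3),(3,5,-3),(10,6,-6)$ and large $\alpha$, there are accuracies $\tilde\gamma(\alpha)\ge\exp(c\alpha^D)$ at which $w/\tilde\gamma\to(2/9,1/9,0)\notin\mathcal K$.*

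Both theorems are proved in Appendix G.

## 5 Examples and Discussion

**A released support vector.** Figure 3(d) of Moroshko et al. (2020) uses
$$x_1=(3,1,1),\qquad x_2=(2.7,2,1.5),\qquad x_3=(4.5,2.6,0.5).$$
Their simulated trajectories leave the $Q^2_\mu$ path, and they ask whether a much larger initialization would close the gap. It would not.

Here $\det X=-5.28$. Also $w_{\ell_2}=x_1/11$, because $x_2^\top x_1=11.6$ and $x_3^\top x_1=16.6$ exceed $\|x_1\|^2=11$. Every $w\in P$ satisfies $1\le x_2^\top w\le2.7\|w\|_1$, with equality throughout only at the feasible point $(1/2.7,0,0)$. This point is therefore the only element of $W_1$, and $x_1$ has margin $10/9$ there.

So Theorem 2(b) applies at every depth. The same argument works after any small perturbation of the data.

**Role of depth.** At depth two the rich margin problem is convex, and a trajectory that comes close to a solution stays close. At greater depth the swept path may end at a saddle, which a trajectory with finite $\alpha$ can later leave. In Theorem 5(b), two temporary support vectors make the deviation from the saddle exponentially small. The predictor then looks converged, and moves again only when the loss is doubly exponentially small in $\alpha^D$.

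**Limitations.** Our constants depend on the data and are not optimized. The examples in Theorem 5 use exact ties between coordinates. We do not know whether the conditions of Theorem 4(c) hold for almost every dataset.

# Appendix

## A Outline

Appendix B rewrites the flow in the variable $s$. Appendix C proves growth bounds that are uniform in $\alpha$, and a comparison lemma. Appendices D and E prove Theorems 1 and 2. Appendices F and G treat the rich limit for $D=2$ and $D>2$.

## B Preliminaries and Notation for the Proofs

We assume $\alpha\ge1$ and often omit the subscript $\alpha$. Starred quantities belong to a swept path, with $\theta^\star=X\lambda^\star$. A prime on a trajectory denotes $d/ds$. Put
$$\beta=\alpha^D,\qquad \xi=\frac{\log N}\beta,\qquad R=\max_n\|x_n\|,\qquad\gamma_2=\frac1{\|w_{\ell_2}\|},\qquad L=\frac1{2\gamma_2^2}.$$
Taking the inner product with $w_{\ell_2}$ gives
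$$\|X\nu\|\ge\gamma_2\|\nu\|_1\qquad\text{for }\nu\ge0. \tag{5}$$
At every depth, $\phi'=\kappa\phi^{2-2/D}$ and $\phi(0)=1$. Since $\phi'$ is convex, $h'\ge h'(0)=2\kappa\ge2$.

**Dual form of the flow.** We recall the representation used by Woodworth et al. (2020) and Moroshko et al. (2020). The flow exists for all times because $\int\|\dot u\|^2dt\le1$, and its coordinates stay positive. Let $z_\pm=u_\pm^D/\beta$ and $r=\frac1N\exp(-X^\top w)$. Then $\dot z_\pm=\pm D^2\alpha^{D-2}z_\pm^{2-2/D}\circ Xr$, so
$$z_\pm=\phi(\pm\theta),\qquad v=h(\theta),\qquad\theta=X\lambda,\qquad\lambda=\frac{D^2\alpha^{D-2}}\kappa\int_0^tr\,dt .$$
For each $i$, one of $z_{+,i},z_{-,i}$ is at most $1$ and the other is at least $1$. By (5) and $h'\ge2$, we have $\dot{\mathcal L}=-\langle Xr,\dot w\rangle\le-c\mathcal L^2$. So $s$ increases smoothly from $0$ to $\infty$.

**The flow in the variable $s$.** Let
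$$\tau=\|\lambda\|_1,\qquad H=\operatorname{diag}h'(\theta)=\kappa\operatorname{diag}\big(z_+^{2-2/D}+z_-^{2-2/D}\big),\qquad p_n=\tfrac1Ne^{-\beta(x_n^\top v-s)}.$$
The vector $p=r/\mathcal L$ is a probability vector. Differentiating $\sum_np_n=1$ gives $\langle Xp,v'\rangle=1$. Hence
$$\lambda'=\tau'p,\qquad v'=\tau'HXp,\qquad\tau'=\frac1{\langle Xp,HXp\rangle}\le L. \tag{6}$$
With $m=\langle Xp,v\rangle$, we also have
$$s-\xi\le\min_nx_n^\top v\le m\le s. \tag{7}$$
The first inequality is $p_n\le1$. The last follows from $m-s=-\beta^{-1}\sum_np_n\log(Np_n)\le0$.

## C Auxiliary Lemmas

The first lemma uses the normalized-margin monotonicity of Lyu and Li (2020), with constants independent of $\alpha$. Define
$$\mathbf a=\big(z_+^{1/D},\,z_-^{1/D}\big),\qquad\mathbf b=\big(z_+^{1-1/D}\circ Xp,\,-z_-^{1-1/D}\circ Xp\big),\qquad\rho=\|\mathbf a\|^2 .$$
Let $\chi\in[0,1]$ be the squared cosine of the angle between $\mathbf a$ and $\mathbf b$. For $s\ge s_*:=1+2\log N$ we have $s-\xi\ge s/2$, and we set
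$$E=\log\rho-\tfrac2D\log(s-\xi).$$

**Lemma 6.** *Uniformly in $\alpha\ge1$ and $s\ge0$,*
$$\rho\asymp(1+s)^{2/D},\qquad z_\pm\le C(1+s),\qquad\tau'\asymp(1+s)^{2/D-2},\qquad\|v'\|\le C.$$
*In particular, $\|\bar w\|\le C$ and $\|\bar w'\|\le C/s$. For $s\ge s_*$, we have $|E|\le C$ and*
$$E'\le-\frac{2(1-\chi)}{Ds}. \tag{8}$$

*Proof.* Since $(\phi^{2/D})'=\frac{2\kappa}D\phi$, we have $\rho'=\frac{2\kappa}D\tau'm$. By (6), (7) and $\rho(0)=2d$, this gives $\rho\le C$ on $[0,s_*]$.

Next, $\langle\mathbf a,\mathbf b\rangle=m$ and $\|\mathbf b\|^2=1/(\kappa\tau')$, so $\chi=\kappa\tau'm^2/\rho$. For $s\ge s_*$, it follows from (7) that
$$E'=\frac2D\Big(\frac\chi m-\frac1{s-\xi}\Big)\le-\frac{2(1-\chi)}{D(s-\xi)},$$
which implies (8). Thus $E$ is nonincreasing, and $\rho\le C(1+s)^{2/D}$. This bounds $z_\pm$ and gives $\|H\|\le C(1+s)^{2-2/D}$.

The lower bound on $\rho$ follows from $\rho\ge1$ and $\|v\|\ge(s-\xi)/R$. The lower bound on $\tau'$ follows from $\tau'\ge1/(R^2\|H\|)$. For its upper bound, use $\tau'\le L$ on $[0,s_*]$ and $\tau'\le\rho/(\kappa m^2)$ afterwards. Finally, $\|v'\|\le R\|H\|\tau'\le C$ and $v(0)=0$. ∎

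Now let $v^\star$ be any swept path on an interval $[0,S]$. Put
$$y=\theta-\theta^\star,\qquad G=\operatorname{diag}\int_0^1h'(\theta^\star+ty)\,dt .$$
Then $G_{ii}\ge2$ and $v-v^\star=Gy$.

**Lemma 7.** *Suppose that $G_{ii}\le K$ and $|G_{ii}'|\le\omega(s)G_{ii}$ a.e. on $[0,S]$, for all $i$. Then*
$$\|v(S)-v^\star(S)\|\le CK^{(d+1)/2}\exp\Big(\frac12\int_0^S\omega\Big)\,\delta,\qquad\text{where }\ \delta=\frac{\log\big(N(e+\beta S)\big)}\beta .$$

*Proof.* Note that $\delta\ge\max(\xi,1/\beta)$. A subscript $G$ refers to the inner product $\langle x,y\rangle_G=x^\top Gy$.

Let $\mathcal V$ be the finite family of subspaces spanned by subsets of the data, including $\{0\}$. Let $r_0>0$ be the least Euclidean distance from $x_n$ to $V$, over $V\in\mathcal V$ and $x_n\notin V$. Define
$$\sigma_0=0,\qquad\sigma_{k+1}^2=\sigma_k^2+r_0^{-2}\big(2\delta+2R\sqrt K\,\sigma_k\big)^2,$$
so that $\sigma_d\le CK^{d/2}\delta$. Set
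$$W(s)=\max_{V\in\mathcal V}\big\{\operatorname{dist}_G(y,V)^2+\sigma_{\dim V}^2\big\}.$$
This is a maximum of finitely many Lipschitz functions. At almost every $s$, its derivative equals the derivative of any maximizing term. Fix such an $s$ and a maximizer $V$, of dimension $k$. Write $y=y_V+y^\perp$ for the $G$-orthogonal decomposition, and put
$$a_n=\langle x_n,y\rangle_G=x_n^\top(v-v^\star),\qquad b_n=\langle x_n,y^\perp\rangle_G .$$

*Signs.* Comparing $V$ with $\{0\}$ gives $\|y_V\|_G\le\sigma_k$, so $|a_n-b_n|\le R\sqrt K\sigma_k$. If $x_n\in V$, then $b_n=0$. Otherwise, comparing $V$ with $V+\mathbb Rx_n$ gives
$$\frac{b_n^2}{\operatorname{dist}_G(x_n,V)^2}\ge\sigma_{k+1}^2-\sigma_k^2 .$$
Since $\operatorname{dist}_G(x_n,V)\ge r_0$, we get $|b_n|\ge2\delta+2|a_n-b_n|$. So whenever $b_n\ne0$, the numbers $a_n$ and $b_n$ have the same sign, and $|a_n|\ge\delta+|b_n|/2$.

*Derivative.* Differentiating the squared distance gives
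$$W'=(y^\perp)^\top G'y^\perp+2\sum_n\big(\lambda_n'-(\lambda^\star_n)'\big)b_n .$$
The first term is at most $\omega W$. For the sum there are two cases.

- If $b_n<0$, then $a_n<-\xi$, so $x_n^\top v^\star>s$ by (7). Hence $(\lambda_n^\star)'=0$, and the $n$th summand is nonpositive.
- If $b_n>0$, then $x_n^\top v-s\ge a_n\ge\delta$ and $b_n\le2a_n$. By (6), the summand is at most $2La_ne^{-\beta a_n}$. Since $\delta\ge1/\beta$, this is at most $2L\delta e^{-\beta\delta}$.

*Conclusion.* We have shown that $W'\le\omega W+4NL\delta e^{-\beta\delta}$. Also $W(0)\le\sigma_d^2$ and $NSe^{-\beta\delta}\le1/\beta\le\delta$. Grönwall's inequality gives
$$W(S)\le e^{\int_0^S\omega}\,(\sigma_d^2+4L\delta^2).$$
The claim follows from $\|v-v^\star\|^2\le K\|y\|_G^2\le KW$. ∎

## D Proof of Theorem 1

**Existence.** By (6), the functions $\lambda_\alpha$ are nondecreasing and uniformly Lipschitz. Along some sequence $\alpha\to\infty$, they converge locally uniformly to a function $\lambda^\star$. By Lemma 6, $\theta^\star$ takes values in $J^d$ and satisfies
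$$\phi(\pm\theta^\star)\le C(1+s),\qquad\|(\theta^\star)'\|\le C(1+s)^{2/D-2}, \tag{9}$$
as does every $\theta_\alpha$. By (7), $\min_nx_n^\top v^\star(s)=s$. If $x_n^\top v^\star(s_0)>s_0$, then $p_n\to0$ uniformly near $s_0$, so $\lambda_n^\star$ is constant there. This proves (1).

**Rate.** We apply Lemma 7 to this swept path. By (9), we can take $K=C(1+S)^2$. Since $\phi''=\kappa(2-2/D)\phi^{1-2/D}\phi'$, we have $|h''|\le C(1+s)^{1-2/D}h'$ on the segment between $\theta_i(s)$ and $\theta_i^\star(s)$. The second bound in (9) then allows $\omega(s)=C/(1+s)$. Lemma 7 yields
$$\|v_\alpha(S)-v^\star(S)\|\le C(1+S)^C\,\frac{\log(2+\beta S)}\beta .$$
Dividing by $S$ gives (2).

**Uniqueness.** For any swept path on $[0,S]$, the function $\theta^\star$ is Lipschitz and has compact range in $J^d$. So $K$ and $\omega$ in Lemma 7 can be bounded independently of $\alpha$. That path therefore equals $\lim_{\alpha\to\infty}v_\alpha$ on $[0,S]$.

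**Kernel limit.** By (5) and (6), $\|\theta'\|=\tau'\|Xp\|\le1/(2\kappa\gamma_2)$. Hence $\|\theta^\star(s)\|\le s/(2\kappa\gamma_2)$. Since $h(\theta)=2\kappa\theta+O(\theta^3)$,
$$\limsup_{s\to0}\|\bar w^\star(s)\|\le1/\gamma_2=\|w_{\ell_2}\|.$$
As $\bar w^\star(s)\in P$ and $w_{\ell_2}$ is the unique point of least norm in $P$, we obtain
$$\bar w^\star(s)\to w_{\ell_2},\qquad\theta^\star(s)/s\to w_{\ell_2}/(2\kappa)\qquad\text{as }s\to0. \tag{10}$$

**Sharpness.** For $x_1=(1,0)$ and $x_2=(1,1)$, the swept path is $v^\star=(s,0)$, with $\lambda^\star=(h^{-1}(s),0)$. At finite $\alpha$ we have $v_2=h(\lambda_2)\ge0$, so $v_1\le s$ by (7). Thus $p_2\ge\frac12e^{-\beta v_2}$. On $[0,1]$, Lemma 6 gives $v_2'\ge2\tau'p_2\ge ce^{-\beta v_2}$. Integrating, $v_2(1)\ge\beta^{-1}\log(1+c\beta)$. ∎

## E Proof of Theorem 2

**Monotone multipliers suffice.** Let $\nu$ be a nondecreasing choice of multipliers. Since $v^Q(0)=0$, (5) gives $\nu(0)=0$. For $s<t$, put $g=\nu(t)-\nu(s)\ge0$. If $g_n>0$, then constraint $n$ is active at $t$, so $x_n^\top(v^Q(t)-v^Q(s))\le t-s$. Using (5) and $h'\ge2$,
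$$2\gamma_2^2\|g\|_1^2\le2\|Xg\|^2\le\langle Xg,\,v^Q(t)-v^Q(s)\rangle\le\|g\|_1(t-s).$$
So $\nu$ is Lipschitz. It satisfies (1), because $\nu_n$ vanishes on the open set where constraint $n$ is inactive. Uniqueness on $[0,S]$ gives $v^Q=v^\star$.

**Monotone multipliers are necessary.** Suppose that $v^\star=v^Q$ on $[0,S]$. Let $A=\langle\theta^\star,v^\star\rangle$ and $\tau^\star=\|\lambda^\star\|_1$. Take $s\in(0,S)$ at which $\lambda^\star$ is differentiable and (1) holds, and let $\nu$ be any multiplier at $s$.

For an active $n$, the function $t\mapsto x_n^\top v^\star(t)-t$ has a minimum at $s$, so $x_n^\top(v^\star)'=1$. Hence $\langle\theta^\star,(v^\star)'\rangle=\|\nu\|_1=A/s$. By (1), $\langle(\theta^\star)',v^\star\rangle=s(\tau^\star)'$. Together these give $(A/s)'=(\tau^\star)'$ almost everywhere.

Since $A=O(s^2)$ near $0$, we get $A=s\tau^\star$, that is,
$$\sum_n\lambda_n^\star\,(x_n^\top v^\star-s)=0.$$
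Every term is nonnegative. So $\lambda^\star$ is itself a nondecreasing choice of multipliers.

**Part (b).** By (10) and linear independence, $\lambda_n^\star(s)/s\to a_n/(2\kappa)>0$ as $s\to0$. By monotonicity, $\lambda_n^\star(s)>0$ for all $s>0$.

For each $t>0$, we have $h^{-1}(st)/h^{-1}(s)\to1$ as $s\to\infty$. Hence the convex functions $w\mapsto Q(sw)/(s\,h^{-1}(s))$ converge pointwise to $\|w\|_1$, and therefore locally uniformly. By convexity and coercivity of the limit, their minimizers $v^Q(s)/s$ on $P$ stay bounded and accumulate only in $W_1$.

For large $s$, constraint $n$ is therefore inactive at $v^Q(s)$, and $\nu_n(s)=0<\lambda_n^\star(s)$. The map $\nu\mapsto h(X\nu)$ is injective, so $v^Q(s)\ne v^\star(s)$. ∎

## F Proofs for $D=2$

We prove Theorem 3 with the relative-entropy potential familiar from multiplicative weights (Freund and Schapire, 1999).

Let $\tilde x_n=(x_n,-x_n)$, and let $\pi=(z_+,z_-)/\rho$, a point of the probability simplex in $\mathbb R^{2d}$. Let $\gamma_1$ be the maximum of $\min_n\tilde x_n^\top\hat\pi$ over $\hat\pi$ in the simplex, and let $\Pi$ be the polytope of maximizers. The map $\hat\pi\mapsto\hat\pi_+-\hat\pi_-$ sends the simplex onto the $\ell_1$ unit ball. So $(\hat\pi_+-\hat\pi_-)/\gamma_1\in W_1$ for each $\hat\pi\in\Pi$.

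Put $\Gamma=\gamma_1-\min_n\tilde x_n^\top\pi\ge0$. By (7),
$$\gamma_1-\Gamma\le s/\rho\le\gamma_1-\Gamma+\xi/\rho. \tag{11}$$
By Hoffman (1952), the distance to the nonempty solution set of a fixed finite system of linear inequalities is at most a constant times the largest violation. Here this gives $\operatorname{dist}(\pi,\Pi)\le C\Gamma$.

**Entropy inequality.** We have $\log(z_+,z_-)=\sum_n\lambda_n\tilde x_n$ and $\rho'=\tau'm$. For every $\hat\pi\in\Pi$, equations (7) and (11) and Lemma 6 give
$$\frac d{ds}\mathrm{KL}(\hat\pi\|\pi)=-\tau'\Big(\sum_np_n\tilde x_n^\top\hat\pi-\frac m\rho\Big)\le-\tau'\Big(\Gamma-\frac\xi\rho\Big)\le-\frac{c\,\Gamma}{1+s}+\frac C{(1+s)^2}. \tag{12}$$
Since $\pi(0)$ is uniform, $\mathrm{KL}(\hat\pi\|\pi(s))\le C$ for all $s$.

**Polynomial decay.** Fix a point of $\Pi$ whose support $I$ contains the supports of all the others. The last bound, applied to this point, gives $\pi_j(s)\ge c$ for $j\in I$. So for every $\hat\pi\in\Pi$,
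$$\mathrm{KL}(\hat\pi\|\pi)\le\sum_{j\in I}\hat\pi_j\,\frac{\hat\pi_j-\pi_j}{\pi_j}\le C\|\hat\pi-\pi\|.$$
The locally Lipschitz function $F(s)=\min_{\hat\pi\in\Pi}\mathrm{KL}(\hat\pi\|\pi(s))$ therefore satisfies $F\le C\Gamma$. Using (12) at a minimizer, we get
$$F'\le-\frac{cF}{1+s}+\frac C{(1+s)^2}\qquad\text{a.e.}$$
We may take $c\le1/2$, and integration gives $F\le C(1+s)^{-c}$.

**The trajectory stays near one solution.** Fix $s\ge1$ and a minimizer $\hat\pi$ at $s$. Integrating (12) gives $\mathrm{KL}(\hat\pi\|\pi(t))\le Cs^{-c}$ for all $t\ge s$. By Pinsker's inequality, $\|\pi(t)-\hat\pi\|_1\le Cs^{-c}$ with a smaller $c$. Hence $\Gamma(t)\le Cs^{-c}$, and $|t/\rho(t)-\gamma_1|\le Cs^{-c}$ by (11). Since $\bar w_\alpha(t)=(\rho/t)(\pi_+-\pi_-)$ and $\rho/t\le C$,
$$\Big\|\bar w_\alpha(t)-\frac{\hat\pi_+-\hat\pi_-}{\gamma_1}\Big\|\le Cs^{-c}\qquad\text{for all }t\ge s.$$
This proves the first bound of the theorem. It also gives $\|\bar w_\alpha(t)-\bar w_\alpha(s)\|\le Cs^{-c}$ for $t\ge s$.

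**The joint limit.** By Theorem 1, both estimates pass to $\bar w^\star$. So $w_\infty$ exists, lies in $W_1$, and satisfies $\|\bar w^\star(s)-w_\infty\|\le Cs^{-c}$. With $s_0=\min(s,\alpha^\zeta)$, equation (3) gives
$$\|\bar w_\alpha(s)-w_\infty\|\le\|\bar w_\alpha(s)-\bar w_\alpha(s_0)\|+\frac C\alpha+\|\bar w^\star(s_0)-w_\infty\|\le Cs_0^{-c}+\frac C\alpha .$$
This is the second bound. ∎

## G Proofs for $D>2$

### G.1 Proof of Theorem 4

**Finiteness of $\mathcal K$.** Fix a sign pattern for $w$ and a set of constraints that hold with equality. These define a convex set that is relatively open in an affine space, and $\Phi$ is smooth and strictly concave on it. By (4), a point of $\mathcal K$ with this sign pattern and this active set is a critical point of the restriction of $\Phi$. There is at most one such point, so $\mathcal K$ is finite.

**Lemma 8.** *For each $\eta>0$ there are $s_\eta\ge s_*$ and $c_\eta>0$, independent of $\alpha\ge1$, such that $E'(s)\le-c_\eta/s$ whenever $s\ge s_\eta$ and $\operatorname{dist}(\bar w_\alpha(s),\mathcal K)\ge\eta$.*

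*Proof.* Otherwise, by (8), there are $\alpha_k\ge1$ and $s_k\to\infty$ along which $\chi\to1$ while the distance stays at least $\eta$. Pass to a subsequence with $\bar w\to w\notin\mathcal K$ and $p\to\hat p$. By (7), $w\in P$. The formula for $p_n$ shows that $\hat p_n=0$ whenever $x_n^\top w>1$.

Since $\min(z_+,z_-)\le1$, the vectors $z_\pm/s$ converge to the positive and negative parts of $w$. So $\mathbf a/s^{1/D}$ and $\mathbf b/s^{1-1/D}$ converge, and their limits have inner product $\lim m/s=1$. Because $\chi\to1$, the first limit is $t$ times the second for some $t>0$. On a coordinate with $w_i\neq0$, this reads
$$|w_i|^{1/D}=t\operatorname{sign}(w_i)\,|w_i|^{1-1/D}(X\hat p)_i .$$
Thus (4) holds with $\nu=t\hat p$, contradicting $w\notin\mathcal K$. ∎

**Part (a).** Let $B$ be the set of $s\ge1$ with $\operatorname{dist}(\bar w_\alpha(s),\mathcal K)\ge\eta/2$. On $[s_*,\infty)$ the function $E$ is nonincreasing and $|E|\le C$. Lemma 8 therefore bounds $\int_Bds/s$ independently of $\alpha$.

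By Lemma 6, $\bar w_\alpha$ is $C$-Lipschitz as a function of $\log s$. So each dyadic interval containing a point at distance at least $\eta$ from $\mathcal K$ contributes at least $\min(c\eta,\log2)$ to that integral. This bounds the number of such intervals.

**Part (b).** Suppose $\bar w^\star$ were farther than $\eta$ from $\mathcal K$ somewhere in each of more than $C_\eta$ dyadic intervals. By Theorem 1, the same would hold for $\bar w_\alpha$ with large $\alpha$, contradicting (a). So $\operatorname{dist}(\bar w^\star(s),\mathcal K)\to0$.

A continuous curve that approaches a finite set converges to one of its points. This gives $w_\infty$, and (3) gives the second claim. By (a), the same reasoning shows that each $\bar w_\alpha$ converges to a point of $\mathcal K$.

**Part (c).** Clearly (ii) implies (i). It implies (iii) because each $\lim_s\bar w_\alpha(s)$ lies in the finite set $\mathcal K$.

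Suppose now that (ii) fails. Then there are $\alpha_k,s_k\to\infty$ with $\|\bar w_{\alpha_k}(s_k)-w_\infty\|>\eta$ for every sufficiently small $\eta$. Fix such an $\eta$, with no other point of $\mathcal K$ within $3\eta$ of $w_\infty$.

By (b), $s_k>\alpha_k^\zeta$ eventually, and $\bar w_{\alpha_k}(\alpha_k^\zeta)\to w_\infty$. Let $t_k$ be the first time after $\alpha_k^\zeta$ at which the distance to $w_\infty$ equals $\eta$. The distance to $\mathcal K$ at $t_k$ is also $\eta$, so (i) fails.

From $\min(z_+,z_-)\le1$ and subadditivity of $t\mapsto t^{2/D}$, we get $0\le\rho-\Phi(v)\le2d$. Hence $E(s)=\log\Phi(\bar w_\alpha(s))+o(1)$ as $s\to\infty$, uniformly in $\alpha$.

The last passage from distance $\eta/2$ to distance $\eta$ before $t_k$ takes at least $c\eta$ units of $\log s$. By Lemma 8, it lowers $E$ by at least some $c'_\eta>0$. Since $E$ is nonincreasing,
$$\sup_{t\ge t_k}\log\Phi(\bar w_{\alpha_k}(t))\le\log\Phi(w_\infty)-c_\eta'+o(1).$$
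So (iii) fails. Moreover, any limit point of $\bar w_{\alpha_k}(t_k)$ lies in $P$, is at distance $\eta$ from $w_\infty$, and has a smaller value of $\Phi$. Since $\eta$ can be arbitrarily small, $w_\infty$ is not a local minimizer. ∎

### G.2 Proof of Theorem 5(a)

Let $x_1=(1,1)$ and $x_2=(3,2)$. The stopping rule is $s=\beta^\kappa$. Here $\theta_1-\theta_2=\lambda_2$ and $v_1\ge v_2\ge0$. By (7), $x_2^\top v\ge2x_1^\top v\ge2(s-\xi)$, so $p_2\le2e^{-\tilde\gamma}$.

As a function of $\tilde\gamma$, the unscaled predictor solves
$$\frac{dw}{d\tilde\gamma}=\frac{HXp}{\langle Xp,HXp\rangle},\qquad p=\operatorname{softmax}(-X^\top w),\qquad w(0)=0.$$
On bounded intervals of $\tilde\gamma$, we have $H\to2\kappa I$ uniformly as $\alpha\to\infty$. By (5) and continuous dependence for ODEs, $w$ converges on these intervals. So $\tau'p_2$ converges pointwise to a positive function of $\tilde\gamma$, and it is dominated by $2Le^{-\tilde\gamma}$. At the stopping time, therefore,
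$$\beta(\theta_1-\theta_2)=\int_0^{\beta^{1+\kappa}}\tau'p_2\,d\tilde\gamma\longrightarrow c_*\in(0,\infty).$$

At that time we also have $\bar w_i=(\beta(1-\theta_i))^{-\kappa}+O(1/s)$. Every limit point $\hat w$ thus satisfies
$$\hat w_1+\hat w_2=1,\qquad\hat w_1\ge\tfrac12,\qquad\hat w_2=\big(\hat w_1^{-1/\kappa}+c_*\big)^{-\kappa}.$$
The last expression increases with $\hat w_1$, so the limit point is unique. It has $0<\hat w_2<\hat w_1$. Only $x_1$ is active there, and (4) would force $\hat w_1=\hat w_2$. So $\hat w\notin\mathcal K$. ∎

### G.3 Proof of Theorem 5(b)

Let $x_1=(3,3,2)$, $x_2=(5,3,-3)$, $x_3=(3,5,-3)$ and $x_4=2x_2$. Then $\theta_1,\theta_2\ge3\tau$. Each example satisfies $|x_{n,3}|\le\frac38(x_{n,1}+x_{n,2})$, so $|\theta_3|\le3/4$ and $v_3$ is bounded. Hence $\min_nx_n^\top v=3(v_1+v_2)+O(1)$, and by (7),
$$v_1+v_2=s/3+O(1),\qquad v_3=O(1), \tag{13}$$
uniformly in $\alpha$ and $s$.

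**An equation for the asymmetry.** Let $\Delta=\theta_1-\theta_2=2\lambda_2-2\lambda_3+4\lambda_4$. Since $p_2=p_3e^{-2\beta(v_1-v_2)}$,
$$\Delta'=-A\Delta+4\lambda_4',\qquad A=2\lambda_3'\,\frac{1-e^{-2\beta(v_1-v_2)}}\Delta\ge0, \tag{14}$$
where $A$ is extended continuously at $\Delta=0$.

From $x_4^\top v\ge2(s-\xi)$ we get $0<\lambda_4'\le4Le^{-\beta s}$. So (14) gives $0<\Delta\le C/\beta$ for $s>0$. In particular $p_2\le p_3$, and hence $\lambda_2\le\lambda_3$. By Lemma 6, $2\Delta\le v_1-v_2\le C(1+s)^2\Delta$. Together with $\beta\Delta\le C$, this yields
$$c\beta\lambda_3'\le A\le C\beta(1+s)^2\lambda_3'. \tag{15}$$

**The asymmetry becomes exponentially small.** The only multiple of $x_1$ with margin one is $x_1/18$. Its support vectors are $x_2$ and $x_3$. It is not in their cone, since its third coordinate is positive. So $w_{\ell_2}\notin\mathbb Rx_1$, and by (10) we can fix $s_1>0$ with $\theta^\star(s_1)\notin\mathbb Rx_1$.

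By Theorem 1, $(\lambda_2+\lambda_3+\lambda_4)(s_1)\ge c$ for large $\alpha$. Since $\lambda_2\le\lambda_3$ and $\lambda_4\le C/\beta$, we get $\lambda_3(s_1)\ge c$. As $\lambda_3(s)\le Ls$, some fixed $s_0\in(0,s_1)$ satisfies $\lambda_3(s_1)-\lambda_3(s_0)\ge c$. Now (14) and (15) give
$$\Delta(s)\le\Delta(s_0)e^{-c\beta}+Ce^{-\beta s_0}\le Ce^{-c\beta}\qquad\text{for all }s\ge s_1. \tag{16}$$
Also $v_2(s)\ge6\tau(s_1)\ge c$ for $s\ge s_1$. In particular, $v_1(s_1)<2v_2(s_1)$ for large $\alpha$.

**The trajectory still escapes.** Fix such an $\alpha$, and suppose that $v_1<2v_2$ for all $s\ge s_1$. By (13), $v_2\ge s/9-C$, and so $x_3^\top v-s\ge2s/9-C$. Thus $\lambda_3'$ decays exponentially, and $A$ is integrable by (15). By (14),
$$\inf_{s\ge s_1}\Delta(s)\ge\Delta(s_1)\exp\Big(-\int_{s_1}^\infty A\Big)>0.$$
But $v_1,v_2\to\infty$ forces $\theta_1,\theta_2\to1$, a contradiction. So there is a first $s_\alpha>s_1$ with $v_1=2v_2$.

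**Time and position of the escape.** At $s_\alpha$, equation (16) gives
$$c\le v_2=v_1-v_2\le C(1+s_\alpha)^2e^{-c\beta}.$$
Hence $\tilde\gamma(\alpha):=\beta s_\alpha\ge\exp(c\alpha^D)$ for large $\alpha$. By (13), $\bar w_\alpha(s_\alpha)\to(2/9,1/9,0)$. The four margins at this point are $1$, $13/9$, $11/9$ and $26/9$. Only $x_1$ is active, so (4) would require the first two coordinates to be equal. The limit is therefore outside $\mathcal K$. ∎
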